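\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\preceq_{\rm cx}}
\newcommand{\mCor}{\mathrm{mCor}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hypercontractivity Is the Unique Measure of Potential Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypercontractivity coefficient $s(X;Y)$ has been proposed as a measure of \emph{potential} correlation, that is, of dependence that may be confined to a rare event. The axioms offered in its support are also satisfied by other measures. To single it out, (i) we give four axioms, none of which mentions entropy, and prove that $\sqrt{s(X;Y)}$ is their only solution; (ii) we show that, for finitely valued $Y$, it is the largest normalized measure that obeys data processing and decays as $1/\sqrt n$ when $X$ is shuffled among $n$ independent copies; (iii) we show that a population of $n$ copies of $X$ supports $(1+o(1))\,n/s(X;Y)$ exactly independent surveys of such a $Y$, and no more; and (iv) we derive these results from a general theorem: in any finite dimension, domination of cumulant generating functions by a finitely supported vector implies domination of large sample means in the convex order, with an arbitrarily small relative loss in the sample size.
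\end{abstract}

\section{Introduction}

Two variables can be nearly uncorrelated on average and still be tightly linked on a rare event. If very few people smoke, then smoking explains little of the variance of lung cancer, even if every smoker falls ill. Kim, Gao, Kannan, Oh and Viswanath \cite{KGKOV} call this a \emph{potential} correlation. They propose to measure it by the square root of the hypercontractivity coefficient \cite{AG,AGKN},
\begin{equation}\label{eq:s}
s(X;Y)=\sup_{r:\;0<D(r\|p_X)<\infty}\frac{D(r_Y\|p_Y)}{D(r\|p_X)},
\end{equation}
where $r_Y$ is the output of the channel $p_{Y|X}$ on the input distribution $r$. Following R\'enyi \cite{Renyi}, they support this choice with a list of axioms.

They also ask whether their axioms determine the measure, and answer in the negative, using the hypercontractivity ribbon \cite[Section 2.5]{KGKOV}. Tensorization and data processing are not special to $s$ either, since Beigi and Gohari \cite{BG} construct a large family of measures with both properties. It has therefore been unclear why potential correlation should be measured with relative entropy, and whether an equally reasonable measure could detect more.

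We address both questions through \emph{shuffling}: the observer receives $n$ independent records and is not told which of them belongs to the outcome $Y$. We show that, for large $n$, these records can be simulated exactly from about $n/s(X;Y)$ shuffled copies of $Y$ itself. Relative entropy enters as the exchange rate of this simulation.

Our \textbf{main contributions} are as follows.
\begin{itemize}
\item We keep two axioms of \cite{KGKOV}, the range and the Gaussian value, and add one on shuffling and one on events. We prove that $\sqrt{s(X;Y)}$ is the only measure that satisfies all four (Theorem~\ref{thm:unique}). This holds for arbitrary random variables, with no continuity assumption.

\item We prove that, for finitely valued $Y$, every normalized measure that obeys data processing and the shuffling law is at most $\sqrt{s(X;Y)}$ (Theorem~\ref{thm:max}). Maximal correlation and hypercontractivity are then the two extremes of one natural class.

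\item We give $s(X;Y)$ a zero-error operational meaning (Theorem~\ref{thm:survey}). Its familiar meanings, in investment \cite{EC,AGKN} and in common randomness generation \cite{AC}, are slopes at rate zero of asymptotic trade-off curves.

\item We determine the rate at which sample means of a finitely supported vector dominate those of another vector in the multivariate convex order (Theorem~\ref{thm:cx}).
\end{itemize}

The closest earlier results to the last one characterize large-sample dominance through generating functions, for the stochastic order \cite{AN,Fritz} and for experiments with two hypotheses \cite{MPST1}. The strategy of using such a theorem to solve a system of axioms is taken from Mu, Pomatto, Strack and Tamuz \cite{MPST1,MPST2}. For the multivariate convex order, van Handel \cite{vH}, building on work of Talagrand and of J.~Liu, shows that a subgaussian vector is dominated by a universal multiple of a Gaussian. That theorem is dimension-free but loses a constant factor. A uniqueness theorem needs the sharp constant, and here the dominating vector is multinomial.

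\section{Axiomatic characterization of potential correlation}

All random variables take values in standard Borel spaces. Given $(X,Y)$, we write $(X_1,Y_1),\dots,(X_n,Y_n)$ for independent copies, $X^n=(X_1,\dots,X_n)$, and $J$ for an independent uniform index of the sample at hand. The supremum in \eqref{eq:s} is zero if $X$ is constant.

\subsection{Four axioms}

Let $\rho^*(X,Y)$ be a number that depends only on the joint law of $(X,Y)$. We consider the following axioms.
\begin{enumerate}
\item[I.] \emph{Range.} $0\le\rho^*(X,Y)\le1$.
\item[II.] \emph{Gaussian value.} If $(X,Y)$ is bivariate normal with correlation $\rho$, then $\rho^*(X,Y)=|\rho|$.
\item[III.] \emph{Shuffling.} $\rho^*(X^n,Y_J)=\rho^*(X,Y)/\sqrt n$ for every $n$.
\item[IV.] \emph{Events.} $\rho^*(X,Y)=\sup\rho^*(A,B)$, where the supremum is over all $n$ and all binary variables $A,B$ such that $A-X^n-Y^n-B$ is a Markov chain.
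\end{enumerate}

Axioms I and II are Axioms 2 and 5 of \cite{KGKOV}. Axiom III is the usual square-root law: the Pearson correlation of $X_1+\dots+X_n$ with $Y_J$ is $\rho/\sqrt n$. Related identities for partial sums are known for maximal correlation \cite{DKS} and for $s$ \cite{KN}.

Axiom IV takes the place of Axiom 6 of \cite{KGKOV}, which asks for the value one when $Y$ is a function of $X$ on some part of the domain. It says that potential correlation is the strongest association, in repeated observations, between an event about $X$ and an event about $Y$, however rare they are. It does not say how the association between two events is to be scored.

\subsection{Only the hypercontractivity coefficient satisfies all axioms}

\begin{Theorem}\label{thm:unique}
A measure $\rho^*$ satisfies Axioms I--IV if and only if $\rho^*(X,Y)=\sqrt{s(X;Y)}$ for all $(X,Y)$.
\end{Theorem}

The proof is in Section~\ref{sec:p1}. In particular, the axioms force the measure to tensorize, to be invariant under bijections, to vanish only under independence, and to be asymmetric in $X$ and $Y$.

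\subsection{Other measures violate exactly one axiom}

Let $\mCor(X,Y)$ be the maximal correlation, the supremum of the Pearson correlations of $f(X)$ and $g(Y)$.

\begin{Proposition}
The measures $\frac12\sqrt{s(X;Y)}$, $\sqrt{s(Y;X)}$ and $\mCor(X,Y)$ violate only Axiom II, only Axiom III and only Axiom IV, respectively.
\end{Proposition}

\begin{proof}
The first two inherit the other three axioms from $\sqrt{s(X;Y)}$. Maximal correlation satisfies I and II \cite{Renyi}. It satisfies III because $\E[g(Y_J)|X^n]$ is an average of $n$ independent copies of $\E[g(Y)|X]$. All three measures differ from $\sqrt{s(X;Y)}$ \cite{AGKN}, so by Theorem~\ref{thm:unique} each violates the remaining axiom.
\end{proof}

Thus Axiom III fixes the direction of the measure, and Axiom IV separates potential from average correlation.

\subsection{The hypercontractivity coefficient is the largest measure}

Half of Theorem~\ref{thm:unique} needs neither Gaussians nor events. We say that $\rho^*$ obeys \emph{data processing} if $\rho^*(X',Y')\le\rho^*(X,Y)$ for every Markov chain $X'-X-Y-Y'$.

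\begin{Theorem}\label{thm:max}
If $\rho^*$ obeys data processing and Axioms I and III, then $\rho^*(X,Y)\le\sqrt{s(X;Y)}$ whenever $Y$ takes finitely many values.
\end{Theorem}

The proof is in Section~\ref{sec:p2}.

\begin{Remark}[The two extremes]
Suppose in addition that $\rho^*$ satisfies Axiom II, that $\rho^*(X^n,Y^n)=\rho^*(X,Y)$, and that $\rho^*$ is lower semicontinuous under weak convergence. Then for all random vectors
\[
\mCor(X,Y)\;\le\;\rho^*(X,Y)\;\le\;\sqrt{s(X;Y)}.
\]
The upper bound follows by quantizing $Y$. The lower bound is the central limit argument of Witsenhausen \cite{Wit}: normalized sums of $f(X_i)$ and $g(Y_i)$ converge to a Gaussian pair with the same correlation as $f(X)$ and $g(Y)$.
\end{Remark}

\section{Operational meaning of the hypercontractivity coefficient}

\subsection{Independent surveys of a population}

Think of $X^n$ as a population. A survey picks a random member and reports the outcome $Y_J$. Repeated surveys are dependent, because they share the population. We ask how many surveys can be coordinated so that each one is faithful and yet all are independent.

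Let $k_n(X;Y)$ be the largest $k$ for which there are variables $Z_1,\dots,Z_k$, jointly distributed with $X^n$, such that
\begin{equation}\label{eq:survey}
Z_1,\dots,Z_k\text{ are independent, and each }(X^n,Z_j)\text{ has the law of }(X^n,Y_J).
\end{equation}
Taking $Z_j=Y_{\sigma(j)}$ for a uniform permutation $\sigma$ shows that $k_n\ge n$. If $X$ and $Y$ are independent, then $k_n=\infty$. Independent signals about a common state are studied in \cite{HST} under the name of private private information.

By randomly permuting the $Z_j$, we see that \eqref{eq:survey} is achievable if and only if there is a coupling in which
\begin{equation}\label{eq:sim}
Z^k\sim p_Y^{\otimes k}\quad\text{and}\quad(X^n,Z_J)\text{ has the law of }(X^n,Y_J).
\end{equation}
Here $X^n-Z^k-Z_J$ is a Markov chain. So \eqref{eq:sim} says that $n$ shuffled noisy records can be simulated from $k$ shuffled noiseless ones.

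\begin{Theorem}\label{thm:survey}
Let $s=s(X;Y)>0$.
\begin{enumerate}
\item[(a)] For every $n$, $k_n(X;Y)\le n/s$.
\item[(b)] If $Y$ takes finitely many values and $\varepsilon>0$, then $k_n(X;Y)\ge(1-\varepsilon)n/s$ for all $n\ge n_0(p_Y,\varepsilon)$. The threshold does not depend on $X$ or on $s$.
\item[(c)] If $X$ and $Y$ take values in compact metric spaces and $p_{XY}$ has a continuous positive density with respect to $p_X\otimes p_Y$, then $k_n(X;Y)/n\to1/s$.
\end{enumerate}
\end{Theorem}

The proof is in Section~\ref{sec:p3}. Since the simulation is exact, it applies to all decision problems at once. If $X$ is a randomized report of a secret $Y$, then shuffling $n$ reports protects one person's secret at least as well as shuffling about $n/s$ unprotected secrets, whatever the adversary's loss function.

\subsection{Convex order in large samples}

For random vectors, $V\cx V'$ means that $\E F(V)\le\E F(V')$ for every convex $F$. We write $\Lambda_\xi(v)=\log\E e^{\ip v\xi}$, and $\bar\xi_n$ for the mean of $n$ independent copies of $\xi$. Testing on exponentials shows that $\bar\xi_n\cx\bar\zeta_k$ implies, with $\lambda=k/n$,
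\begin{equation}\label{eq:cgf}
\Lambda_\xi(\lambda v)\le\lambda\,\Lambda_\zeta(v)\qquad\text{for all }v.
\end{equation}
This condition involves only one-dimensional projections. It is nevertheless sufficient in large samples.

\begin{Theorem}\label{thm:cx}
Let $\zeta$ be a finitely supported random vector in $\R^d$ and let $0<\varepsilon<1$. There is $n_0=n_0(\zeta,\varepsilon)$ with the following property. If a random vector $\xi$ and a number $\lambda>0$ satisfy \eqref{eq:cgf}, and $\min(n,\lambda n)\ge n_0$, then
\[
\bar\xi_n\cx\bar\zeta_k\qquad\text{for all }1\le k\le(1-\varepsilon)\lambda n.
\]
\end{Theorem}

The proof is in Section~\ref{sec:p4}. It uses compactness and gives no explicit value of $n_0$. The theorem also yields the exchange rate between any two kinds of records. Put $R_X(q)=\inf\{D(r\|p_X):r_Y=q\}$.

\begin{Corollary}\label{cor:rate}
Let $(X,Y)$ and $(X',Y)$ be finitely valued, and suppose that $\lambda^*=\sup\{\lambda>0:R_X\ge\lambda R_{X'}\}$ is positive and finite. The largest $k$ such that $(X^n,Y_J)$ can be obtained from $(X'^k,Y_J)$ by passing $X'^k$ through a channel is $(\lambda^*+o(1))n$.
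\end{Corollary}

\subsection{Rare, Gaussian, binary and high-dimensional examples}

\begin{Example}
Suppose that a person smokes with probability $a$ and falls ill with probability $b$, and that every smoker falls ill. If all $n$ people smoke, then all $k$ surveys must report illness. Hence $a^n\le b^k$. This one constraint is asymptotically tight, because $s=\log b/\log a$ (see Lemma~\ref{lem:bounds}). For $a=10^{-4}$ and $b=10^{-2}$, a variance calculation would allow $n/\mCor^2\approx100n$ surveys. The true number is $(2+o(1))n$.
\end{Example}

\begin{Example}
For a Gaussian pair with correlation $\rho$, taking $X=\rho\sum_jZ_j+\text{noise}$ gives $k_1=\lfloor1/\rho^2\rfloor$. For two uniform signs with correlation $\rho>0$ we again have $s=\rho^2$ \cite{AG}. But now \eqref{eq:survey} with $n=1$ requires $\rho\le\E|Z_1+\dots+Z_k|/k$, so $k_1\le(2/\pi+o(1))/s$ as $\rho\to0$. A large population is therefore needed in Theorem~\ref{thm:survey}(b).
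\end{Example}

\begin{Example}
Let $X$ be an $N\times m$ array of independent uniform signs. Let $Y$ reveal one uniformly chosen entry of each row, with its position. Then $s=1/m$ for every $N$, by superadditivity of relative entropy and tensorization. If $n<2^N$, then with positive probability $n+1$ independent copies of $Y$ all read the first column and show $n+1$ different patterns. No population of size $n$ is compatible with this, so $k_n=n$. Thus $n_0$ has to depend on $p_Y$.
\end{Example}

\section{Proofs}

Each of Theorems~\ref{thm:unique}, \ref{thm:max} and \ref{thm:survey} is proved using the next theorem, and Theorem~\ref{thm:cx} is proved last. We use the standard facts \cite{AG,AGKN,KGKOV} that $s$ lies in $[0,1]$, vanishes exactly under independence, obeys data processing, satisfies $s(X^n;Y^n)=s(X;Y)$, and equals $\rho^2$ for Gaussian pairs. We record two more.

First,
\begin{equation}\label{eq:shuffle}
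s(X^n;Y_J)=s(X;Y)/n.
\end{equation}
Indeed, let $Q$ be a distribution of $X^n$ and let $r$ be the average of its marginals. The output distribution is $r_Y$, and $D(Q\|p_X^{\otimes n})\ge nD(r\|p_X)$, with equality for $Q=r^{\otimes n}$.

Second, $s(X;Y)$ is the supremum of its values on finite quantizations of $X$ and $Y$. To see this, replace $dr/dp_X$ by its conditional expectations on increasing finite partitions that generate the $\sigma$-algebra. The divergence does not increase, and the outputs converge to $r_Y$ in total variation. Now use that $D(r_Y\|p_Y)$ is a supremum over finite partitions.

\subsection{Proof of Theorem~\ref{thm:unique}}\label{sec:p1}

The upper bound on $\rho^*$ will come from Theorem~\ref{thm:max}. For the lower bound, we identify the events that can carry the correlation of a Gaussian pair, and reproduce them from any pair with a larger coefficient.

We describe a nonconstant binary pair $(A,B)$ by its \emph{table} $(a,b,c)$, where
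\[
a=\P(A=1),\qquad b=\P(B=1),\qquad c=\P(B=1|A=1).
\]
A dependent pair can be relabeled so that $a\le1/2$ and $b<c$. We call such a table \emph{standard}. The table of $(A',B')$ \emph{dominates} that of $(A,B)$ if the two can be realized in a Markov chain $A-A'-B'-B$. We write $d(\cdot\|\cdot)$ for the binary divergence. The following four lemmas are proved below.

\begin{Lemma}\label{lem:rare}
If $s(X;Y)>\theta\ge0$, there is $\gamma>0$ with the following property. For every sufficiently small $a>0$, there are $N$ and binary functions $A'(X^N)$, $B'(Y^N)$ whose table satisfies
\[
a'\ge a,\qquad b'\le a^{\theta+\gamma},\qquad c'\ge1-a^\gamma.
\]
\end{Lemma}

\begin{Lemma}\label{lem:dom}
If $a\le a'$ and $b'\le b<c\le c'$, then $(a',b',c')$ dominates $(a,b,c)$.
\end{Lemma}

\begin{Lemma}\label{lem:bounds}
A standard table satisfies
$s(A;B)\le\min\{\,2c,\;\,2\min(b,1-b)/a,\;\,\log b/\log a\,\}$.
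\end{Lemma}

\begin{Lemma}\label{lem:gauss}
Let $(G,H)$ be standard normal variables with correlation $\rho\in(0,1)$. Let $A_j-G^{n_j}-H^{n_j}-B_j$ be Markov chains with standard tables $(a_j,b_j,c_j)$, and suppose that $s(A_j;B_j)\to\rho^2$. Then
\[
a_j\to0,\qquad b_j=a_j^{\rho^2+o(1)},\qquad 1-c_j\ge a_j^{o(1)}.
\]
\end{Lemma}

\emph{The axioms hold for $\sqrt s$.} Axioms I--III were noted above. In Axiom IV, $s(A;B)\le s(X;Y)$ by data processing and tensorization. Conversely, let $0\le\theta<s(X;Y)$ and take the pair from Lemma~\ref{lem:rare}. Choosing in \eqref{eq:s} the point mass at $A'=1$ gives
\[
s(A';B')\ge\frac{d(c'\|b')}{\log(1/a')}\ge\frac{c'\log(1/b')-\log2}{\log(1/a)},
\]
which exceeds $\theta$ for small $a$.

\emph{Upper bound.} Let $\rho^*$ satisfy the axioms. If $X'-X-Y-Y'$ is a Markov chain, every binary pair admissible for $(X',Y')$ in Axiom IV is admissible for $(X,Y)$. Hence $\rho^*$ obeys data processing. Theorem~\ref{thm:max} gives $\rho^*\le\sqrt s$ on binary pairs, and Axiom IV extends this to all pairs.

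\emph{Lower bound.} Let $0<\rho<\sqrt{s(X;Y)}$. By Axioms II and IV, there are chains $A_j-G^{n_j}-H^{n_j}-B_j$ with $\rho^*(A_j,B_j)\to\rho$. The upper bound gives
\[
\rho^*(A_j,B_j)^2\le s(A_j;B_j)\le\rho^2.
\]
So these pairs are eventually dependent, and Lemma~\ref{lem:gauss} applies after relabeling. Now use Lemma~\ref{lem:rare} for $(X,Y)$ with $\theta=\rho^2$ and $a=a_j$. For large $j$,
\[
a_j\le a',\qquad b'\le a_j^{\rho^2+\gamma}\le b_j<c_j\le1-a_j^\gamma\le c'.
\]
By Lemma~\ref{lem:dom}, the law of $(A_j,B_j)$ is realized exactly in a chain $A_j-X^N-Y^N-B_j$. Axiom IV gives $\rho^*(X,Y)\ge\rho^*(A_j,B_j)\to\rho$. Letting $\rho\uparrow\sqrt{s(X;Y)}$ completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:rare}}

This is a typical-set argument in the manner of \cite{AG}. By quantization we may assume that both alphabets are finite. Choose $r\ne p_X$, and then $\eta>0$, such that
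\[
D_1:=\min\{D(q\|p_Y):\|q-r_Y\|_1\le2\eta\}>\theta D_0,\qquad D_0:=D(r\|p_X)+\eta.
\]
Let $A'$ indicate that the type of $X^N$ is within $\eta$ of $r$ in $\ell_1$. Let $B'$ indicate that the type of $Y^N$ is within $2\eta$ of $r_Y$. For large $N$, the method of types gives $a'\ge e^{-ND_0}$ and $b'\le(N+1)^{|\mathcal Y|}e^{-ND_1}$.

Given any $X^N$ with $A'=1$, the $Y_i$ are independent and their expected type is within $\eta$ of $r_Y$. Hoeffding's inequality gives $1-c'\le2^{|\mathcal Y|}e^{-N\eta^2/2}$. Take $N=\lfloor\log(1/a)/D_0\rfloor$ and any positive $\gamma<\min\{D_1/D_0-\theta,\;\eta^2/(2D_0)\}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:dom}}

Let $A$ be the product of $A'$ and an independent bit of mean $a/a'$. Let $B=1$ with probability $u$ if $B'=1$, and with probability $w$ otherwise, where
\[
w=\frac{bc'-cb'}{c'-b'},\qquad u=w+\frac{c-b}{c'-b'}=1-\frac{(1-c)(1-b')-(1-b)(1-c')}{c'-b'}.
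\]
The hypotheses give $0\le w<u\le1$. Also $w+(u-w)b'=b$ and $w+(u-w)c'=c$. \qed

\subsubsection{Proof of Lemma~\ref{lem:bounds}}

The coefficient $s$ is at most the largest total variation distance between two rows of the channel \cite{Cohen}. Here that distance is $(c-b)/(1-a)\le2(c-b)$. Since $ac\le b$ and $c\le1$, the first two bounds follow.

The third bound is trivial if $b\le a$. Otherwise, take a rational $m/k\in(\log b/\log a,1]$ and $k$ independent bits of mean $a^{1/k}$. Let $A'$ be the product of all of them, and $B'$ the product of the first $m$. Their table $(a,a^{m/k},1)$ dominates $(a,b,c)$ by Lemma~\ref{lem:dom}.

Reweighting the two values of $A'$ gives an exchangeable law of the bits, whose divergence from the original law equals that of $A'$. By Han's inequality, the first $m$ bits carry at most a fraction $m/k$ of this divergence. Hence $s(A;B)\le s(A';B')\le m/k$. Let $m/k\downarrow\log b/\log a$. When $c=1$, the point mass at $A=1$ attains this bound. \qed

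\subsubsection{Proof of Lemma~\ref{lem:gauss}}

We drop the index $j$. Define $\alpha,\beta$ by $\P(G>\alpha)=a$ and $\P(H>\beta)=b$, and put $c^*=\P(H>\beta|G>\alpha)$. Borell's theorem \cite{Borell} states that
\[
\E[f(G^n)g(H^n)]\le\P(G>\alpha,H>\beta)
\]
for all $[0,1]$-valued $f,g$ with means $a,b$. Hence $c\le c^*$, and the threshold table $(a,b,c^*)$ dominates $(a,b,c)$.

Suppose that $a$ stays away from zero along a subsequence. By the second bound of Lemma~\ref{lem:bounds}, $b$ stays away from $0$ and $1$. So $(\alpha,\beta)$ stays in a compact set. The coefficient of the threshold table is the supremum over $t\in[0,1]\setminus\{a\}$ of
\[
\psi(t,\alpha,\beta)=\frac{d(y_t\|b)}{d(t\|a)},\qquad y_t=b+\frac{(c^*-b)(t-a)}{1-a}.
\]
Since $d(t\|a)/(t-a)^2$ extends to a continuous positive function, $\psi$ extends continuously to $t=a$. Its value there is the squared Pearson correlation of the two indicators. This is less than $\rho^2$ by the Hermite expansion, because an indicator is not affine.

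For $t\ne a$, reweight the event $\{G>\alpha\}$ to have probability $t$. The resulting law $r_H$ has a strictly monotone density with respect to $p_H$, so thresholding strictly decreases its divergence:
\[
d(y_t\|b)<D(r_H\|p_H)\le\rho^2d(t\|a).
\]
Thus $\psi<\rho^2$ everywhere, and by compactness it stays away from $\rho^2$. This contradicts $s(A;B)\to\rho^2$. Therefore $a\to0$, $\alpha\to\infty$ and $\log(1/a)\sim\alpha^2/2$.

The third bound of Lemma~\ref{lem:bounds} gives $b\le a^{\rho^2-o(1)}$, so $\beta\ge(\rho-o(1))\alpha$. The first bound shows that $c^*$ stays away from zero. Write $H=\rho G+\sqrt{1-\rho^2}\,G'$ with $G'$ independent of $G$. Conditionally on $G>\alpha$, the excess $G-\alpha$ tends to zero in probability, so the lower bound on $c^*$ forces $\beta\le\rho\alpha+O(1)$. Hence $\beta=(\rho+o(1))\alpha$ and $b=a^{\rho^2+o(1)}$. Finally,
\[
1-c\ge1-c^*\ge\P(G\le\alpha+1|G>\alpha)\;\P\Big(G'\le\frac{\beta-\rho\alpha-\rho}{\sqrt{1-\rho^2}}\Big)=e^{-o(\alpha^2)}=a^{o(1)}.
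\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:max}}\label{sec:p2}

Let $k\le k_n(X;Y)$ and take a coupling as in \eqref{eq:sim}. Axiom III, data processing, Axiom III again and Axiom I give
\[
\frac{\rho^*(X,Y)^2}{n}=\rho^*(X^n,Z_J)^2\le\rho^*(Z^k,Z_J)^2=\frac{\rho^*(Y,Y)^2}{k}\le\frac1k.
\]
If $s(X;Y)=0$, then $k$ is arbitrary. Otherwise $n/k_n\to s(X;Y)$ by Theorem~\ref{thm:survey}. \qed

\subsection{Proof of Theorem~\ref{thm:survey} and Corollary~\ref{cor:rate}}\label{sec:p3}

\emph{Part (a).} For a coupling as in \eqref{eq:sim}, data processing and \eqref{eq:shuffle} give $s/n=s(X^n;Z_J)\le s(Z^k;Z_J)\le1/k$.

\emph{Part (b).} View distributions on $\mathcal Y$ as vectors. Let $\xi=p_{Y|X}(\cdot|X)$, and let $\zeta$ be the point mass at $Y$. With $\lambda=1/s\ge1$, the Gibbs variational principle and \eqref{eq:s} give
\[
\Lambda_\xi(\lambda v)=\sup_r\{\lambda\ip v{r_Y}-D(r\|p_X)\}\le\lambda\sup_q\{\ip vq-D(q\|p_Y)\}=\lambda\Lambda_\zeta(v).
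\]
By Theorem~\ref{thm:cx}, $\bar\xi_n\cx\bar\zeta_k$ for $k=\lfloor(1-\varepsilon/2)n/s\rfloor$, once $n$ exceeds a threshold that depends only on $p_Y$ and $\varepsilon$. Strassen's theorem \cite{Strassen} provides a coupling with $\E[\bar\zeta_k|\bar\xi_n]=\bar\xi_n$.

Given this pair, draw $X^n$ from its conditional law given $\bar\xi_n$. Independently, draw $Z^k$ from $p_Y^{\otimes k}$ conditioned to have type $\bar\zeta_k$. Then $Z^k\sim p_Y^{\otimes k}$. The law of $Z_J$ given $X^n$ is $\bar\xi_n$, which is also the law of $Y_J$ given $X^n$. This is \eqref{eq:sim}, and $k\ge(1-\varepsilon)n/s$ when $n\ge2/\varepsilon$.

\emph{Part (c).} Let $\ell(x,y)$ be the density, let $m=\lceil1/s\rceil$, and let $\eta>0$ be small compared with $\min\ell$. Partition $\mathcal Y$ into finitely many cells, on each of which $\ell(x,\cdot)$ varies by at most $\eta/m$ for every $x$. Let $\ell_0(x,y)$ be the $p_Y$-average of $\ell(x,\cdot)$ over the cell of $y$. Then
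\[
\ell=(1-\eta)\ell_1+\eta\ell_2,\qquad \ell_1=1+\frac{\ell_0-1}{1-\eta},\qquad \ell_2=1+\frac{\ell-\ell_0}{\eta}.
\]
Both $\ell_1$ and $\ell_2$ are densities of pairs with marginals $p_X,p_Y$. If \eqref{eq:sim} is achievable for both with the same $n$ and $k$, then mixing the two couplings achieves it for $\ell$.

Let $\phi(t)=t\log t-t+1$. On $[\min\ell,\max\ell]$ we have $\phi(1+\frac{t-1}{1-\eta})\le(1+C\eta)\phi(t)$, where $C$ depends only on this interval. Applying this to output densities shows that the coefficient of $\ell_1$ is at most $1+C\eta$ times that of $\ell_0$, hence at most $(1+C\eta)s$. Apply part (b) to the cell index, and then draw each $Z_j$ from $p_Y$ within its cell. For large $n$, this achieves \eqref{eq:sim} for $\ell_1$ with
\[
k=\Big\lfloor\frac{(1-\eta)n}{(1+C\eta)s}\Big\rfloor\le mn.
\]

We may assume $k\ge n$, since $k_n\ge n$. As $|\ell_2-1|\le1/m$, the function $1+\frac kn(\ell_2-1)$ is also a density with marginals $p_X,p_Y$. Use it to draw $Z_i$ from $X_i$ for $i\le n$, and draw $Z_{n+1},\dots,Z_k$ independently from $p_Y$. This achieves \eqref{eq:sim} for $\ell_2$. Let $\eta\to0$ and use part (a).

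\emph{Corollary~\ref{cor:rate}.} Take $\xi$ as above and $\zeta=p_{Y|X'}(\cdot|X')$. The required channel exists if and only if $\bar\xi_n\cx\bar\zeta_k$, by Jensen's inequality in one direction and the construction in part (b) in the other. The functions $R_X$ and $R_{X'}$ are the Legendre transforms of $\Lambda_\xi$ and $\Lambda_\zeta$. So \eqref{eq:cgf} is equivalent to $R_X\ge\lambda R_{X'}$. The necessity of \eqref{eq:cgf} gives $k\le\lambda^*n$, and Theorem~\ref{thm:cx} gives the matching lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:cx}}\label{sec:p4}

The central limit theorem compares the two means on a fixed convex function. The difficulty is that the function may depend on $n$ and put all its weight in the tails. We exclude this by bounding every nonnegative convex function pointwise in terms of its expectation under $\bar\zeta_k$.

Let $p$ be the law of $\zeta$ and $\mathcal P$ the convex hull of its support. Letting $v\to\infty$ along rays in \eqref{eq:cgf} shows that $\xi\in\mathcal P$ almost surely. We may assume that $\zeta$ is not constant. After restricting to the affine hull of $\mathcal P$ and changing coordinates, $\zeta$ has mean zero and identity covariance. Expanding \eqref{eq:cgf} at zero then gives
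\begin{equation}\label{eq:cov}
\E\xi=0,\qquad \mathrm{Cov}(\sqrt\lambda\,\xi)\preceq\mathrm{Id}.
\end{equation}
Hoeffding's lemma gives $\Lambda_\zeta(v)\le C|v|^2$, so \eqref{eq:cgf} also gives
\begin{equation}\label{eq:subg}
\Lambda_{\sqrt\lambda\,\xi}(v)\le C|v|^2,
\end{equation}
with $C$ depending only on $\zeta$. For $x\in\mathcal P$, let
\[
I(x)=\sup_v\{\ip vx-\Lambda_\zeta(v)\}=\min\{D(r\|p):r\text{ has mean }x\}
\]
be the Cram\'er rate function. It is finite, convex and lower semicontinuous on a polytope, hence continuous there \cite[Theorem 10.2]{Rock}. The origin is an interior point of $\mathcal P$. Near it, $\Lambda_\zeta(v)\sim|v|^2/2$ and $I(x)\sim|x|^2/2$.

We need two large deviation bounds. Their prefactors must be constants, since the polynomial factors in the method of types would be too large.

\begin{Lemma}\label{lem:point}
For every $\delta\in(0,1)$ there is $C_\delta$, depending only on $\zeta$ and $\delta$, such that for all large $k$, all convex $F\ge0$ and all $x\in\mathcal P$,
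\[
F(x)\le C_\delta\,e^{(1+\delta)kI(x)}\;\E F(\bar\zeta_k).
\]
\end{Lemma}

\begin{Lemma}\label{lem:tail}
For every $\delta\in(0,1)$ there is $N_\delta$, depending only on $\zeta$ and $\delta$, such that \eqref{eq:cgf} implies, for all $n$ and all $t>0$,
\[
\P\big(I(\bar\xi_n)\ge t\big)\le N_\delta\,e^{-(1-\delta)\lambda nt}.
\]
\end{Lemma}

For $k'\le k$ we have $\bar\zeta_k=\E[\bar\zeta_{k'}|\bar\zeta_k]$, so $\bar\zeta_k\cx\bar\zeta_{k'}$. It therefore suffices to treat $k=\lfloor(1-\varepsilon)K\rfloor$, where $K=\lambda n$.

Suppose that the theorem fails. Then there is a sequence of instances $(\xi,\lambda,n)$, indexed by $j$, with $n\to\infty$ and $K\to\infty$, and there are convex functions $F_j:\R^d\to\R$ such that
\[
\E F_j(V_j)>\E F_j(V_j'),\qquad V_j=\sqrt K\,\bar\xi_n,\qquad V_j'=\sqrt K\,\bar\zeta_k.
\]
Both vectors are centered. Subtracting a supporting affine function at the origin, we may assume that $F_j\ge0$ and $F_j(0)=0$. If $\E F_j(V_j')$ were zero, Lemma~\ref{lem:point} would give $F_j(V_j)=0$. So we may normalize $\E F_j(V_j')=1$.

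Choose $\delta$ such that $\theta:=(1+\delta)(1-\varepsilon)<1-\delta$. By Lemma~\ref{lem:point},
\begin{equation}\label{eq:env}
F_j(z)\le C_\delta\exp\big(\theta K\,I(z/\sqrt K)\big)\qquad\text{for }z\in\sqrt K\,\mathcal P.
\end{equation}
This bound has two consequences. First, $KI(z/\sqrt K)\to|z|^2/2$ locally uniformly, so the $F_j$ are locally uniformly bounded. Along a subsequence they converge locally uniformly to a convex $F\ge0$ with $F(0)=0$ \cite[Theorem 10.9]{Rock}. Second, \eqref{eq:env} and Lemma~\ref{lem:tail} give
\[
\P\big(F_j(V_j)\ge C_\delta e^{\theta t}\big)\le N_\delta e^{-(1-\delta)t}\qquad(t>0).
\]
Since $\theta<1-\delta$, the variables $F_j(V_j)$ are uniformly integrable.

The vector $V_j$ is $n^{-1/2}$ times a sum of $n$ independent copies of $\sqrt\lambda\,\xi$. By \eqref{eq:cov}, \eqref{eq:subg} and Lyapunov's central limit theorem, along a further subsequence $V_j$ converges in law to a centered Gaussian $V$ with covariance at most $\mathrm{Id}$. Also $V_j'$ converges in law to $G/\sqrt{1-\varepsilon}$, where $G$ is standard Gaussian. Uniform integrability and Fatou's lemma give, respectively,
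\[
\E F(V)\ge1,\qquad \E F\big(G/\sqrt{1-\varepsilon}\big)\le1.
\]
But $G$ has the law of $V$ plus an independent centered Gaussian, and $F(tz)\le tF(z)$ for $0\le t\le1$. Hence
\[
1\le\E F(V)\le\E F(G)\le\sqrt{1-\varepsilon}\;\E F\big(G/\sqrt{1-\varepsilon}\big)<1,
\]
a contradiction. \qed

\subsubsection{Proof of Lemma~\ref{lem:point}}

If $v$ is a subgradient of $F$ at $x$, then $F\ge F(x)$ on the set $\{z:\ip vz\ge\ip vx\}$. Since $F\ge0$, it suffices to prove, uniformly in $v$ and $x$, that
\begin{equation}\label{eq:depth}
\P\big(\ip v{\bar\zeta_k}\ge\ip vx\big)\ge C_\delta^{-1}e^{-(1+\delta)kI(x)}.
\end{equation}

\emph{Rounding.} Let $r$ have mean $x$ and $D(r\|p)=I(x)$. The polytope of vectors with sum $k$ that lie coordinatewise between $\lfloor kr\rfloor$ and $\lceil kr\rceil$ has integer vertices. So $r$ is a convex combination of types $r'$ with denominator $k$ and $\|r'-r\|_\infty\le1/k$. Fix one whose mean $x'$ satisfies $\ip v{x'}\ge\ip vx$, and put $D'=D(r'\|p)$.

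The function $D(\cdot\|p)$ is Lipschitz near $p$. Away from $p$ it is uniformly continuous and bounded below by a positive constant. In both cases, for large $k$,
\begin{equation}\label{eq:round}
kD'\le(1+\delta/3)\,kI(x)+C_1,
\end{equation}
where $C_1$ depends only on $p$.

\emph{Change of measure.} Draw $\zeta_1,\dots,\zeta_k$ independently from $r'$. Put $w(z)=\ip v{z-x'}$, $S=\sum_iw(\zeta_i)$ and $\sigma^2=\E S^2=k\E w^2$. Every atom of $r'$ has mass at least $1/k$, so $w^2\le\sigma^2$ on its support. Hence
\[
\E S^4\le3\sigma^4+k\E w^4\le4\sigma^4.
\]
If $\sigma>0$, H\"older's inequality gives $\E|S|\ge\sigma/2$. As $\E S=0$, we get $\sigma/4\le\E S_+\le\sigma\sqrt{\P(S>0)}$. So $\P(S\ge0)\ge1/16$, and this also holds if $\sigma=0$.

The log-likelihood ratio $L=\sum_i\log(r'(\zeta_i)/p(\zeta_i))$ has mean $kD'$. Its variance is at most $C_2kD'$, because $t\log^2t\le C_2(t\log t-t+1)$ on $[0,1/\min p]$. By Chebyshev's inequality, $L\le M:=kD'+\sqrt{32C_2kD'}$ with probability at least $31/32$.

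The event $\{S\ge0,\;L\le M\}$ therefore has probability at least $1/32$ under $r'^{\otimes k}$, and at least $e^{-M}/32$ under $p^{\otimes k}$. On this event $\ip v{\bar\zeta_k}\ge\ip vx$. Finally, $M\le(1+\delta/3)kD'+24C_2/\delta$. Together with \eqref{eq:round}, this proves \eqref{eq:depth}. \qed

\subsubsection{Proof of Lemma~\ref{lem:tail}}

Put $h_v(x)=\ip vx-\Lambda_\zeta(v)$. By \eqref{eq:cgf}, $\E\exp(\lambda n\,h_v(\bar\xi_n))\le1$ for every $v$. By Markov's inequality and a union bound, it suffices to find, for each $t>0$, at most $N_\delta$ vectors $v_i$ such that
\[
x\in\mathcal P,\quad I(x)\ge t\quad\Longrightarrow\quad\max_ih_{v_i}(x)\ge(1-\delta)t.
\]

Let $\eta=\delta/5$. Fix finitely many unit vectors $e_i$ with $\max_i\ip{e_i}x\ge(1-\eta)|x|$ for all $x$. By the expansions at the origin, there is $t_0>0$ such that two things hold for $t\le t_0$: $I(x)\ge t$ implies $|x|\ge(1-\eta)\sqrt{2t}$, and $\Lambda_\zeta(v)\le(1+\eta)t$ when $|v|=\sqrt{2t}$. For such $t$, take $v_i=\sqrt{2t}\,e_i$. Then $I(x)\ge t$ implies
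\[
\max_ih_{v_i}(x)\ge2(1-\eta)^2t-(1+\eta)t\ge(1-\delta)t.
\]

For $t>t_0$, recall that $I=\sup_vh_v$ is continuous on the compact set $\mathcal P$. So one finite family satisfies $\max_ih_{v_i}\ge I-\delta t_0$ on $\mathcal P$. This family serves every $t>t_0$. \qed

\end{document}
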